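# Regularization of Brézis pseudomonotone variational inequalities can diverge in norm for typical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Browder–Tikhonov regularization of a Brézis pseudomonotone variational inequality produces strongly convergent sequences for most right-hand sides, in the sense of Baire category. In general it does not. On every infinite dimensional separable reflexive Banach space which is locally uniformly convex together with its dual, we construct a continuous, bounded, coercive, Brézis pseudomonotone operator with the following property. For a residual set of right-hand sides the problem has a unique solution, and the regularized solutions converge to it weakly while staying at a positive distance from it. In the opposite direction, for a residual set of right-hand sides every solution is the strong limit of some sequence of regularized solutions in two cases: when the operator is continuous and the norm belongs to a residual set depending on the operator and the constraints, and when the operator is continuously differentiable on a separable Hilbert space.

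**Keywords.** variational inequality; B-pseudomonotonicity; Browder–Tikhonov regularization; strong convergence; Baire category; renorming

**MSC:** Primary: 47J20 Secondary: 49J40; 47H05; 47J06; 46B03

## 1 Introduction

Throughout the paper $X$ is a real, separable, reflexive Banach space of infinite dimension. An equivalent norm on $X$ is called *admissible* if both it and its dual norm are locally uniformly convex, and $J$ denotes the duality map of such a norm. For a nonempty closed convex set $C\subseteq X$, an operator $T:C\rightrightarrows X^*$, a datum $f\in X^*$ and $\alpha\ge0$, let $S_\alpha(f)$ be the set of all $x\in C$ for which some $x^*\in T(x)$ satisfies

$$\langle x^*+\alpha J(x)-f,\,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Thus $S_0(f)$ is the solution set of the original variational inequality, and $\alpha>0$ gives its Browder–Tikhonov regularization. We call $x\in S_0(f)$ *reachable* if $x_k\to x$ in norm for some positive numbers $\alpha_k\to0$ and some $x_k\in S_{\alpha_k}(f)$.

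For continuous monotone operators the solution of least norm is reachable whenever solutions exist. This goes back to Browder [5]; see [1] for perturbed data. Pseudomonotone operators on approximately given sets were considered by Liskovets [11]. For set-valued Brézis pseudomonotone (B-pseudomonotone) operators, Bianchi, Kassay and Pini proved that, under coercivity, the regularized solutions are bounded and their weak cluster points are solutions ([3], Theorem 6). They obtained a reachable solution under an additional condition, which confines the regularized solutions to the ball whose radius is the least norm of a solution ([3], Theorem 7).

For an individual datum some additional condition is needed, even if $T$ is linear (see Section 6). But is it needed only for exceptional data? In other words, for a fixed coercive B-pseudomonotone operator, do the data with a reachable solution form a residual set? One would expect so. To behave badly for typical data, the operator would have to distinguish the term $\alpha J(x)$ in (1.1) from a small change of $f$, although it has access to neither $\alpha$ nor $f$.

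Our main purpose is to show that this can happen. There is a compact perturbation of $J$ for which, when $f$ is typical, the parameter $\alpha\in[0,1]$ is a fixed continuous function of the regularized solution. Using it we construct, **for every admissible norm**, a continuous, bounded and coercive B-pseudomonotone operator whose typical data have a unique solution, which is not reachable (Theorem 1). No choice of the parameters, of the regularized solutions or of a subsequence restores strong convergence. To our knowledge, no example with a residual set of such data was known, even in a Hilbert space.

We then show that such an operator must be fitted to the norm and that, for a Hilbert norm, it cannot be smooth. For a given continuous B-pseudomonotone operator, a typical norm and a typical datum, *every* solution is reachable (Theorem 2, which also covers lower semicontinuous operators with closed convex values). The same holds for a Hilbert norm if the operator is of class $C^1$ and B-pseudomonotone on the whole space (Theorem 3). These two results allow any closed convex set $C$ and need no coercivity. The sequence $\{\alpha_k\}$ that they provide may depend on the datum and on the solution.

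Section 2 collects the tools that we use. Section 3 contains the perturbation which detects $\alpha$, and Section 4 the proof of Theorem 1. The positive results are proved in Section 5 and illustrated in Section 6.

## 2 Preliminaries and notations

Weak convergence is denoted by $\rightharpoonup$. Unless stated otherwise, continuity refers to the norm topologies. An operator is *bounded* if it is bounded on bounded sets, and $T:X\to X^*$ is *coercive* if $\langle T(x),x\rangle/\|x\|\to+\infty$ as $\|x\|\to+\infty$.

**Definition 1.** An operator $T:C\rightrightarrows X^*$ is *B-pseudomonotone* on $C$ if the conditions $x_m\rightharpoonup x$ in $C$, $x_m^*\in T(x_m)$ and $\limsup_m\langle x_m^*,x_m-x\rangle\le0$ imply that to each $y\in C$ there corresponds $x^*\in T(x)$ with $\langle x^*,x-y\rangle\le\liminf_m\langle x_m^*,x_m-y\rangle$.

Applying the definition to subsequences, with $y=x$, we see that such an operator satisfies

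$$x_m\rightharpoonup x\text{ in }C,\quad x_m^*\in T(x_m)\quad\Longrightarrow\quad\liminf_m\langle x_m^*,x_m-x\rangle\ge0.\tag{2.1}$$

For an admissible norm, $J$ is the derivative of $\|\cdot\|^2/2$. It is continuous, strictly monotone and B-pseudomonotone, and adding $\alpha J$ preserves B-pseudomonotonicity. Both $X$ and $X^*$ have the Kadec–Klee property: weak convergence together with convergence of the norms implies strong convergence. Since $\langle J(x_m),x_m-x\rangle\ge\|x_m\|(\|x_m\|-\|x\|)$, it follows that

$$x_m\rightharpoonup x,\quad\limsup_m\langle J(x_m),x_m-x\rangle\le0\quad\Longrightarrow\quad x_m\to x.\tag{2.2}$$

We will use the following known results.

**(F1)** ([4]) Let $T:C\to X^*$ be continuous, bounded and B-pseudomonotone. If $C$ is bounded, or if $C=X$ and $T$ is coercive, then $S_0(f)\neq\emptyset$ for every $f$.

**(F2)** ([10], Section 1.f) There is a biorthogonal system $(v_i,v_i^*)_{i\ge1}$ with $\|v_i\|=1$ such that the span of the $v_i$ is dense in $X$ and the span of the $v_i^*$ is weak\* dense in $X^*$. By reflexivity, the latter span is norm dense.

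**(F3)** ([6], applied to $X$ and to $X^*$) With the topology of uniform convergence on bounded sets, the equivalent norms on $X$ form a Baire space $\mathcal N$, in which the admissible norms are residual.

**(F4)** ([12]) If $T:C\rightrightarrows X^*$ is lower semicontinuous with nonempty closed convex values, then a continuous selection passes through each point of its graph.

**(F5)** ([2], Theorem 6.42) A Lipschitz map of a separable Hilbert space into itself is Gâteaux differentiable on a dense set.

We fix a system as in (F2) and put $G_n=\operatorname{span}\{v_1^*,\dots,v_n^*\}$. Divide the odd integers $i\ge3$ into consecutive groups $I_1,I_2,\dots$ of five. Let $E=\mathbb R^5=\mathbb R^3\times\mathbb C$, with the Euclidean norm $|\cdot|$. The $j$-th *block* of $\xi\in X^*$ is

$$\xi_{[j]}=(\langle\xi,v_i\rangle)_{i\in I_j}\in E,$$

so that $|\xi_{[j]}|\le3\|\xi\|$. Let $\iota_j:E\to X^*$ be the linear map sending the standard basis to $(v_i^*)_{i\in I_j}$. Note that $\|\iota_j\|\ge1$.

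## 3 A compact perturbation that detects the regularization parameter

We begin with a single block. In the next lemma $t$ stands for the true parameter, $s$ for a guess, and $\tau(y)$ for the value read from the unknown $y$. For right-hand sides outside a nowhere dense set, a correct guess gives an accurate reading. For very small right-hand sides, the reading is accurate whatever the guess.

**Lemma 1.** For every $\kappa\in(0,1)$ there are continuous maps $\tau:E\to[0,1]$ and $h:[0,1]\times E\to E$, a closed nowhere dense set $D\subset E$ and $\delta>0$ such that, for all $s,t\in[0,1]$ and $y\in E$:

i. $|h(s,y)|\le\kappa(1+|y|)$;

ii. if $(1+s)y+h(s,y)\notin D$, then $|\tau(y)-s|<\kappa$;

iii. if $|(1+t)y+h(s,y)|<\delta$, then $|\tau(y)-t|<\kappa$;

iv. the map $y\mapsto y+h(0,y)$ takes each value outside $D$ at most once.

*Proof:* Put $c_s=1/(1+s)\in[1/2,1]$. Choose a continuous $1$-periodic function $\theta:\mathbb R\to[0,1]$ with $\theta(c_s)=s$ for all $s$. Choose $\rho\in(0,1/2)$ such that $|\theta(a)-\theta(b)|<\kappa$ whenever $|a-b|\le\rho$. Define a continuous nondecreasing function $\psi$ by

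$$\psi(a)=\frac a{2\rho}\ \text{ on }[-\rho,\rho],\qquad\psi(a)=\frac12\ \text{ on }[\rho,1-\rho],\qquad\psi(a+1)=\psi(a)+1.$$

Then $|\psi(a)-a|\le1/2$, and $\psi(a)$ has the sign of $a$. Each value outside $\mathbb Z+\frac12$ is taken exactly once, at a point within $\rho$ of $\mathbb Z$.

Divide $[0,1]$ into finitely many intervals of length less than $\kappa$. For $l=1,2,3$, let $\mu_l$ be a continuous nondecreasing function which equals $1+s$ at the division points and increases only on the $l$-th third of each interval. Let $\Lambda$ be the finite set of values taken at the division points. Then $|\mu_l(s)-(1+s)|\le\kappa$, and for each $s$ at least two of the numbers $\mu_l(s)$ belong to $\Lambda$.

For $w\in\mathbb C$ put $\nu(w)=\min\{1,|w|\}$ and

$$\omega(w)=0\ \text{ if }|w|\le1,\qquad\omega(w)=\Big(1-\frac1{|w|}\Big)\mathrm e^{\mathrm i/|w|}\,w\ \text{ if }|w|>1.$$

We have $|\omega(w)-w|\le2$, and $\omega$ takes each nonzero value exactly once. Moreover, $\omega(w)/w$ is not real when $|w|>1$.

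For $y=(a_1,a_2,a_3,w)$, let $\tau(y)$ be the median of $\theta(a_1),\theta(a_2),\theta(a_3)$. Let $g_s(y)\in E$ have the real components

$$(1-\nu(w))(1+s)(a_l-c_s)+\nu(w)\,\mu_l(s)\,\psi(a_l-c_s),\qquad l=1,2,3,\tag{3.1}$$

and the complex component $(1+s)\omega(w)$. Set $h(s,y)=g_s(y)-(1+s)y$ and

$$D=\Big\{(p_1,p_2,p_3,z)\in E:\ z=0,\ \text{ or }\ p_l\in\Lambda\cdot\big(\mathbb Z+\tfrac12\big)\text{ for some }l\Big\}.$$

This set is closed and nowhere dense. The real components of $h$ are bounded in modulus by $3+\kappa|a_l|$, and the complex one by $4$. Hence

$$|h(s,y)|\le7+\kappa|y|.\tag{3.2}$$

Suppose that $g_s(y)\notin D$. Then $|w|>1$, so (3.1) reduces to $\mu_l(s)\psi(a_l-c_s)$. For at least two indices $l$ we therefore have $\psi(a_l-c_s)\notin\mathbb Z+\frac12$, and hence $|\theta(a_l)-s|<\kappa$. The median satisfies the same inequality, which proves ii. For $s=0$ all three numbers $\mu_l(s)$ belong to $\Lambda$, and iv. follows as well.

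Suppose next that $(1+t)y+h(s,y)=0$, that is, $g_s(y)=(s-t)y$. The complex component gives $(1+s)\omega(w)=(s-t)w$, which forces $|w|\le1$ and $(s-t)w=0$. If $w=0$, the real components give $(1+t)a_l=1$. If $s=t$, then (3.1) vanishes and has the sign of $a_l-c_t$. In both cases $a_l=c_t$ for all $l$, so $\tau(y)=t$.

Thus the continuous function $|(1+t)y+h(s,y)|$ is positive on the closed set $\{(s,t,y):|\tau(y)-t|\ge\kappa\}$. By (3.2) it tends to infinity with $|y|$, uniformly in $s$ and $t$. It therefore has a positive lower bound $\delta$ on that set, which proves iii.

Finally, put $\eta=\kappa/7$ and replace $h(s,y)$, $\tau(y)$, $D$, $\delta$ by $\eta h(s,y/\eta)$, $\tau(y/\eta)$, $\eta D$, $\eta\delta$. This preserves ii.–iv. and turns (3.2) into i. □

We now link infinitely many blocks, each taking its guess from the later ones.

**Proposition 1.** There are a map $K:X^*\to X^*$, functions $s_j:X^*\to[0,1]$, $j\ge1$, and a residual set $\mathcal R_0\subseteq X^*$ with the following properties:

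i. $\xi_m\rightharpoonup\xi$ implies $K(\xi_m)\to K(\xi)$; moreover $\|K(\xi)\|\le(1+\|\xi\|)/4$, and $\langle K(\xi),v_i\rangle=0$ if $i=1$ or $i$ is even;

ii. $s_j$ is weakly continuous and depends only on the blocks $\xi_{[k]}$ with $k\ge j$;

iii. if $f\in\mathcal R_0$, $t\in[0,1]$, $j\ge1$ and

$$(1+t)\xi_{[k]}+K(\xi)_{[k]}=f_{[k]}\quad\text{for all }k\ge j,\tag{3.3}$$

then $s_j(\xi)=t$. If $t=0$ and $j=1$, then (3.3) determines all the blocks of $\xi$.

*Proof:* Choose inductively numbers $\kappa_j>0$, the corresponding objects $\tau_j,h_j,D_j,\delta_j$ of Lemma 1, and points $p_j\in E\setminus D_j$, so that

$$12\|\iota_j\|\kappa_j\le2^{-j},\qquad j\kappa_j<\operatorname{dist}(p_k,D_k)\ \text{ for }k<j,\qquad|p_j|<\min\{\delta_j,\kappa_j\}.$$

For $\xi\in X^*$, let $\Pi_j^\xi$ be the nearest point map of $\mathbb R$ onto the interval $[\tau_j(\xi_{[j]})-\kappa_j,\tau_j(\xi_{[j]})+\kappa_j]$. It is nonexpansive and maps $[0,1]$ into itself. Define

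$$s_j(\xi)=\lim_n\ \Pi_j^\xi\circ\Pi_{j+1}^\xi\circ\dots\circ\Pi_n^\xi(0).$$

The terms with indices $n<n'$ differ by at most $2\kappa_n$, so the limit is uniform in $\xi$. This gives ii., together with the identity $s_j(\xi)=\Pi_j^\xi(s_{j+1}(\xi))$. Put

$$K(\xi)=\sum_{j\ge1}\iota_j\,h_j\big(s_{j+1}(\xi),\xi_{[j]}\big).$$

The $j$-th term has norm at most $2^{-j}(1+\|\xi\|)/4$ and is continuous from the weak topology to the norm topology. Hence i. holds.

Let $\mathcal R_0$ be the $G_\delta$ set of all $f$ such that, for infinitely many $n$,

$$|f_{[n]}|<\delta_n\qquad\text{and}\qquad\operatorname{dist}(f_{[k]},D_k)>n\kappa_n\ \text{ for all }k<n.\tag{3.4}$$

To see that $\mathcal R_0$ is dense, start from an element of $\bigcup_nG_n$ and take a large $N$ such that its blocks of index $k\ge N$ vanish. Move each block of index $k<N$ slightly, so that it lies outside $D_k$, and add $\sum_{k\ge N}\iota_kp_k$. The total change is as small as we wish. Since $n\kappa_n\to0$, the resulting functional satisfies (3.4) for all large $n$.

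Assume now (3.3), and take $n\ge\max\{j,6\|\xi\|\}$ satisfying (3.4). By Lemma 1 iii., the $n$-th equation gives $|\tau_n(\xi_{[n]})-t|<\kappa_n$. Hence $s:=s_n(\xi)$ satisfies $|s-t|<2\kappa_n$.

We claim that $s_k(\xi)=s$ for $j\le k\le n$, and argue by downward induction. If $j\le k<n$ and $s_{k+1}(\xi)=s$, then

$$(1+s)\xi_{[k]}+h_k(s,\xi_{[k]})=f_{[k]}+(s-t)\xi_{[k]}.$$

Since $|(s-t)\xi_{[k]}|\le6\kappa_n\|\xi\|\le n\kappa_n$, this point lies outside $D_k$. Lemma 1 ii. gives $|\tau_k(\xi_{[k]})-s|<\kappa_k$, so $s_k(\xi)=\Pi_k^\xi(s)=s$. This proves the claim.

Thus $|s_j(\xi)-t|<2\kappa_n$ for arbitrarily large $n$, and $s_j(\xi)=t$. If $t=0$ and $j=1$, then all the $s_k(\xi)$ vanish, and the last assertion follows from Lemma 1 iv., because $f_{[k]}\notin D_k$. □

**Remark 1.** In particular, for $f\in\mathcal R_0$ and $\alpha\in[0,1]$, every solution of $J(x)+K(J(x))+\alpha J(x)=f$ satisfies $s_1(J(x))=\alpha$. Geometrically, the segments $\{(1+t)\xi+K(\xi):0\le t\le1\}$, each with one point removed, cover only a meagre set. This is an analogue, for Baire category, of Kakeya-type constructions such as Sawyer's [13], whose results we do not use.

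## 4 Failure of strong convergence for typical data

Fix an admissible norm. Since $J$ need not be weakly continuous, neither is the function $s_1\circ J$. The first lemma will let us record the detected parameter in two linear coordinates of $x$.

**Lemma 2.** There are continuous maps $\Phi=(\Phi_1,\Phi_2):[0,1]\times\mathbb R^2\to\mathbb R^2$ and $\sigma:\mathbb R^2\to[0,1]$, with $|\Phi_i(s,u)-u_i|\le1$, and a countable set $Z\subset\mathbb R$, such that whenever $\Phi(s,u)\in(\mathbb R\setminus Z)^2$:

i. if $s>0$, then $\sigma(u)\ge s$;

ii. if $s=0$, then $\sigma(u)=0$, and $u$ is determined by $\Phi(0,u)$.

*Proof:* Let $\Sigma$ be the union of the integer translates of the ternary Cantor set. Put $d(a)=\min\{1,12\operatorname{dist}(a,\Sigma)\}$ and $\sigma(u)=\max\{d(u_1),d(u_2)\}$.

Consider the continuous nondecreasing functions $\phi$ with $\phi(0)=0$ and $\phi(a+1)=\phi(a)+1$; they satisfy $|\phi(a)-a|\le1$. Let $\phi_\infty$ be the one that extends the Cantor function. There are such functions $\phi_n$, $n\ge0$, converging uniformly to $\phi_\infty$, with $\phi_n$ locally constant on $\{d<2^{-n}\}$. Indeed, since $\Sigma$ is nowhere dense, we can choose integers $M_n\to\infty$ such that each interval $(k/M_n,(k+1)/M_n)$ contains a nondegenerate closed interval on which $d\ge2^{-n}$. Let $\phi_n$ agree with $\phi_\infty$ at the points $k/M_n$ and increase only on these subintervals.

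Put $\Phi_i(0,u)=\phi_\infty(u_i)$, and

$$\Phi_i(s,u)=\phi_n(u_i)\quad\text{if }\ 2^{-n-1}\le s\le2^{-n}\ \text{ and }\ n\equiv i\pmod 2.$$

Set $\Phi_1(s,u)=\phi_1(u_1)$ for $s\ge1/2$, and interpolate affinely in $s$ on the remaining intervals. The map $\Phi$ is continuous.

Let $Z$ be the countable set of values taken more than once by some $\phi_n$, $0\le n\le\infty$. If $2^{-n-1}\le s\le2^{-n}$, then $\phi_n(u_i)\notin Z$ for one index $i$, so $d(u_i)\ge2^{-n}\ge s$. If $s=0$, then $\phi_\infty(u_i)\notin Z$ for both indices, so each $u_i$ lies in $\Sigma$ and is uniquely determined. □

The second lemma makes $J$ vanish in three remote directions, in a way that is compatible with B-pseudomonotonicity. Let $x_m\rightharpoonup x$. We call a bounded sequence $\{\xi_m\}\subset X^*$ *adapted* to $\{x_m\}$ if $\liminf_m\langle\xi_m,x_m-x\rangle\ge0$, and $\xi_m\rightharpoonup J(x)$ along every subsequence on which $\langle\xi_m,x_m-x\rangle\to0$.

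By (2.1) and (2.2), $\{J(x_m)\}$ is adapted. A convex combination of three adapted sequences, with coefficients depending on $m$, is again adapted. To check the second requirement, pass to a further subsequence on which the coefficients converge. The pairing with $x_m-x$ then tends to zero for each sequence whose limiting coefficient is positive.

**Lemma 3.** There are integers $N_n\ge n+3$ and continuous maps $\Delta_n:X\to G_{N_n}$, $n\ge1$, with $\|\Delta_n(x)\|\le3\|x\|$, such that:

i. $\langle J(x)-\Delta_n(x),v_i\rangle=0$ for $n<i\le n+3$;

ii. if $x_m\rightharpoonup x$ and $n_m\to\infty$, then $\{J(x_m)-\Delta_{n_m}(x_m)\}$ is adapted to $\{x_m\}$;

iii. if $x_m\to x$ and $n_m\to\infty$, then $\Delta_{n_m}(x_m)\to0$.

*Proof:* Let $\pi(\xi)=(\langle\xi,v_i\rangle)_{i\le n+3}$. The sets $\pi(\{\gamma\in G_N:\|\gamma\|<1+1/n\})$, $N\ge n+3$, are open in $\mathbb R^{n+3}$ and increase with $N$. They cover the image under $\pi$ of the closed unit ball: approximate $\xi$ by $\gamma\in\bigcup_NG_N$ and add $\sum_{i\le n+3}\langle\xi-\gamma,v_i\rangle v_i^*$. This image is compact, so it is covered by one of the sets, with $N=N_n$.

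Let $\Gamma_n(\xi)$ be the element $\gamma\in G_{N_n}$ of least norm with $\pi(\gamma)=\pi(\xi)$. Then $\|\Gamma_n(\xi)\|\le(1+1/n)\|\xi\|$. Let $A_n(x)$ be the maximizer of $\langle\gamma,x\rangle-\|\gamma\|^2/2$ over $\gamma\in G_n$. Then

$$\|A_n(x)\|=\max\{\langle\gamma,x\rangle:\gamma\in G_n,\ \|\gamma\|\le1\},\qquad\langle A_n(x),x\rangle=\|A_n(x)\|^2.\tag{4.1}$$

Both maps are well defined and continuous, since the spaces $G_N$ are finite dimensional and strictly convex. Put $\Delta_n=\Gamma_n\circ J-A_n$. The norm estimate and i. are immediate.

For ii., write $J(x_m)-\Delta_{n_m}(x_m)=\beta_m+\gamma_m$, where

$$\beta_m=J(x_m)-\Gamma_{n_m}(J(x_m)),\qquad\gamma_m=A_{n_m}(x_m).$$

The sequence $\{\beta_m\}$ is bounded and eventually vanishes on each $v_i$, so $\beta_m\rightharpoonup0$. Also $\langle\beta_m,x_m\rangle\ge-\|x_m\|^2/n_m$. Hence $\liminf_m\langle\beta_m,x_m-x\rangle\ge0$.

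By (4.1) and the density of $\bigcup_nG_n$, we have $\liminf_m\|\gamma_m\|\ge\|x\|$ and

$$\langle\gamma_m,x_m-x\rangle=\|\gamma_m\|^2-\langle\gamma_m,x\rangle\ge\|\gamma_m\|\,(\|\gamma_m\|-\|x\|).$$

So this pairing also has a nonnegative lower limit. Along a subsequence on which it tends to zero, we get $\|\gamma_m\|\to\|x\|$ and $\langle\gamma_m,x\rangle\to\|x\|^2$. Every weak cluster point of that subsequence then equals $J(x)$, and the Kadec–Klee property gives $\gamma_m\to J(x)$. This proves ii.

If $x_m\to x$, the same argument gives $\gamma_m\to J(x)$. Moreover, $J(x_m)-\beta_m\rightharpoonup J(x)$, and the upper limit of the norms of this sequence is at most $\|x\|$. It therefore converges strongly, and iii. follows. □

We can now prove the main result.

**Theorem 1.** Let $X$ be an infinite dimensional separable reflexive Banach space with any admissible norm, and let $C=X$. There are a continuous, bounded, coercive, B-pseudomonotone operator $T:X\to X^*$ and a residual set $\mathcal R\subseteq X^*$ such that, for every $f\in\mathcal R$:

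i. $S_0(f)$ consists of a single point $\bar x$, and $S_\alpha(f)\ne\emptyset$ for every $\alpha>0$;

ii. if $\alpha_k\to0$ and $x_k\in S_{\alpha_k}(f)$, then $x_k\rightharpoonup\bar x$;

iii. $\inf\{\|x-\bar x\|:\ x\in S_\alpha(f),\ 0<\alpha\le1\}>0$.

*Proof:* **Step 1: the operator.** Put $u(x)=(\langle v_1^*,x\rangle,\langle v_2^*,x\rangle)$, and write $\sigma(x)$ for $\sigma(u(x))$. This function is weakly continuous. Let $\Omega=\{x:\sigma(x)>0\}$. Choose an increasing sequence $\{j_n\}$ such that

$$\min I_{j_n}>\max\{N_n,N_{n+1}\}.$$

For $x\in\Omega$, write $1/\sigma(x)=n+\vartheta$, with an integer $n=n(x)\ge1$ and $0\le\vartheta<1$, and define

$$\Delta(x)=(1-\vartheta)\Delta_n(x)+\vartheta\Delta_{n+1}(x),\qquad\hat s(x)=(1-\vartheta)s_{j_n}(J(x))+\vartheta s_{j_{n+1}}(J(x)),$$

$$W(x)=\frac{\Delta(x)}{\max\{1,\ \|\Delta(x)\|,\ \hat s(x)/\sigma(x)\}}.$$

These maps are continuous on $\Omega$. Outside $\Omega$ put $W=0$ and $\hat s=0$. Then

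$$\|W(x)\|\le1,\qquad\|\hat s(x)W(x)\|\le3\sigma(x)\|x\|.\tag{4.2}$$

For $x\in X$ and $\xi\in X^*$, let

$$F(x,\xi)=K(\xi)+\sum_{i=1}^2\Big(9\,\Phi_i\big(s_1(\xi),u(x)\big)-\big(1+s_1(\xi)\big)\langle\xi,v_i\rangle\Big)v_i^*.$$

If $x_m\rightharpoonup x$ and $\xi_m\rightharpoonup\xi$, then $F(x_m,\xi_m)\to F(x,\xi)$. Finally, set

$$H(x)=J(x)-W(x),\qquad T(x)=H(x)-\hat s(x)W(x)+F(x,H(x)).$$

**Step 2: continuity and coercivity.** The operator $T$ is bounded, and it is continuous on the open set $\Omega$. If $x_m\to x\notin\Omega$, then $\sigma(x_m)\to0$, and $W(x_m)\to0$ by Lemma 3 iii. Hence $T$ is continuous everywhere.

Write $u=u(x)$. Using $\|H(x)\|\le\|x\|+1$ and $2\|x\||u_i|\le\|x\|^2/8+8u_i^2$, we obtain

$$\begin{aligned}\langle T(x),x\rangle&\ge\|x\|^2-2\|x\|-\tfrac14(2+\|x\|)\|x\|+\sum_{i=1}^2\big(9u_i^2-9|u_i|-2(\|x\|+1)|u_i|\big)\\&\ge\tfrac12\|x\|^2-3\|x\|-61.\end{aligned}$$

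Thus $T$ is coercive.

**Step 3: B-pseudomonotonicity.** Let $x_m\rightharpoonup x$ and $\limsup_m\langle T(x_m),x_m-x\rangle\le0$. It is enough to show that

$$T(x_m)\rightharpoonup T(x),\qquad\langle T(x_m),x_m-x\rangle\to0.\tag{4.3}$$

The sequence $F(x_m,H(x_m))$ is relatively compact, so its pairing with $x_m-x$ tends to zero.

If $x\in\Omega$, then for large $m$ we have $x_m\in\Omega$, with $n(x_m)$ bounded. The vectors $W(x_m)$ then lie in a bounded subset of a finite dimensional space. Consequently $\limsup_m\langle J(x_m),x_m-x\rangle\le0$. By (2.2) we get $x_m\to x$, and (4.3) follows by continuity.

If $x\notin\Omega$, then $\sigma(x_m)\to0$, so $\hat s(x_m)W(x_m)\to0$ by (4.2). Hence $\limsup_m\langle H(x_m),x_m-x\rangle\le0$. Put $n_m=n(x_m)$ if $x_m\in\Omega$, and $n_m=m$ otherwise. Then $n_m\to\infty$, and $H(x_m)$ is a convex combination of

$$J(x_m),\qquad J(x_m)-\Delta_{n_m}(x_m),\qquad J(x_m)-\Delta_{n_m+1}(x_m).$$

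By Lemma 3 ii., $\{H(x_m)\}$ is adapted to $\{x_m\}$. Therefore $\langle H(x_m),x_m-x\rangle\to0$ and $H(x_m)\rightharpoonup J(x)=H(x)$. Now (4.3) follows from the continuity property of $F$.

By (F1), applied to $T+\alpha J$, all the sets $S_\alpha(f)$ with $\alpha\ge0$ are nonempty.

**Step 4: every solution detects $\alpha$.** Let

$$\mathcal R=\big\{f\in\mathcal R_0:\ \langle f,v_i\rangle\notin9Z\cup\{0\}\text{ for all }i\big\}.$$

This set is residual, since only countably many closed hyperplanes have been removed from $\mathcal R_0$.

Let $f\in\mathcal R$, $\alpha\in[0,1]$ and $x\in S_\alpha(f)$, and put $\xi=H(x)$. As $J(x)=\xi+W(x)$, the equation $T(x)+\alpha J(x)=f$ reads

$$(1+\alpha)\xi+(\alpha-\hat s(x))W(x)+F(x,\xi)=f.\tag{4.4}$$

Suppose that $x\in\Omega$, and let $n=n(x)$. The blocks of $W(x)$ of index $k\ge j_n$ vanish, so (4.4) gives (3.3) with $t=\alpha$ and $j=j_n$. For the same reason, $\xi$ and $J(x)$ have the same blocks of index $k\ge j_n$. Proposition 1 yields

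$$s_{j_n}(J(x))=s_{j_{n+1}}(J(x))=\alpha,$$

and hence $\hat s(x)=\alpha$.

Thus the middle term of (4.4) vanishes, whether or not $x\in\Omega$. It follows that (3.3) holds with $j=1$, so $s_1(\xi)=\alpha$. Evaluating (4.4) at the remaining vectors $v_i$, we find

$$9\,\Phi_i(\alpha,u(x))=\langle f,v_i\rangle\notin9Z\qquad(i=1,2),\tag{4.5}$$

$$(1+\alpha)\langle\xi,v_i\rangle=\langle f,v_i\rangle\ne0\qquad(i\ge4\text{ even}).\tag{4.6}$$

**Step 5: conclusion.** Let first $\alpha=0$. By (4.5) and Lemma 2, $\sigma(x)=0$ and $u(x)$ is determined by $f$. In particular $\xi=J(x)$. By Proposition 1 iii. and (4.6), the numbers $\langle J(x),v_i\rangle$, $i\ge3$, are also determined by $f$. Two solutions $x,x'$ therefore satisfy $J(x)-J(x')\in G_2$ and $u(x)=u(x')$. Hence $\langle J(x)-J(x'),x-x'\rangle=0$, and $x=x'$ by strict monotonicity. This proves i., and shows that $\sigma(\bar x)=0$.

In the situation of ii., $\{x_k\}$ is bounded by coercivity, so $T(x_k)=f-\alpha_kJ(x_k)\to f$. By B-pseudomonotonicity, every weak cluster point solves $T(x)=f$. This proves ii.

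Finally, let $0<\alpha\le1$ and $x\in S_\alpha(f)$. By (4.5) and Lemma 2, $\sigma(x)\ge\alpha$. Thus $x\in\Omega$ and $\hat s(x)/\sigma(x)\le1$. If $\|\Delta(x)\|\le1$, then $\xi=J(x)-\Delta(x)$, and by Lemma 3 i. this functional vanishes at $v_{n+2}$ and $v_{n+3}$, where $n=n(x)$. One of these two indices is even and at least $4$, which contradicts (4.6). Therefore

$$\|\Delta(x)\|>1\qquad\text{for all }x\in S_\alpha(f),\ 0<\alpha\le1.$$

If a sequence of such points $x_m$ converged strongly to $\bar x$, we would have $\sigma(x_m)\to0$, and hence $\Delta(x_m)\to0$ by Lemma 3 iii. This contradiction proves iii. □

**Remark 2.** For every $f$, the operator $T-f$ satisfies the assumptions of [3], Theorem 6, with exact data and without constraints. So the weak convergence obtained there cannot be improved by discarding a meagre set of right-hand sides, whichever admissible norm is used.

## 5 Strong convergence for typical norms and for smooth operators

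In this section distances refer to a fixed norm $\|\cdot\|$, even when the norm defining $J$ varies. The set

$$\mathcal S=\{(x,f):x\in S_0(f),\ x\neq0\}$$

does not depend on $J$. For $(x_0,f_0)\in\mathcal S$ and $\varepsilon>0$, consider the following property.

$P(x_0,f_0,\varepsilon)$: there is a nonempty open set of data $f$ with $\|f-f_0\|<\varepsilon$, each of which admits $\alpha\in(0,\varepsilon)$ and $x\in S_\alpha(f)$ with $\|x-x_0\|<\varepsilon$.

The next lemma uses the category argument of Fort [7].

**Lemma 4.** If $P(x_0,f_0,\varepsilon)$ holds for all $\varepsilon>0$ and all $(x_0,f_0)$ in a dense subset of $\mathcal S$, then for a residual set of data $f$ every point of $S_0(f)$ is reachable.

*Proof:* By the triangle inequality, the property holds on all of $\mathcal S$. Let $\{U_n\}$ be a countable base of open sets of $X\setminus\{0\}$, and let $V_{n,m}$ be the interior of

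$$\{f:\ S_\alpha(f)\cap U_n\ne\emptyset\text{ for some }\alpha\in(0,1/m)\}.$$

If $S_0(f)$ meets $U_n$, then $f\in\overline{V_{n,m}}$ for every $m$. For $f$ outside the nowhere dense boundaries of all these open sets, it follows that $f\in V_{n,m}$ for every $m$. For such $f$, every nonzero solution is therefore reachable. If $0\in S_0(f)$, then $0\in S_\alpha(f)$ for all $\alpha$. □

**Theorem 2.** Let $C\subseteq X$ be nonempty, closed and convex. Let $T:C\rightrightarrows X^*$ be B-pseudomonotone and lower semicontinuous, with nonempty closed convex values. Then there is a residual subset of $\mathcal N$, consisting of admissible norms, for each of which the following holds: for a residual set of data $f$, every point of $S_0(f)$ is reachable.

*Proof:* The set $\mathcal S$ is separable. By (F3) and Lemma 4, it is enough to fix $(x_0,f_0)\in\mathcal S$ and $\varepsilon>0$, and to find a dense open subset of $\mathcal N$ whose admissible members satisfy $P(x_0,f_0,\varepsilon)$. By (F4), $T$ has a continuous selection $T_0$ such that

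$$\langle T_0(x_0)-f_0,x-x_0\rangle\ge0\quad\text{for all }x\in C.\tag{5.1}$$

Let $p\in\mathcal N$ and $\rho=p(x_0)>0$. Choose $\ell\in X^*$ with $\ell\le p$ and $\ell(x_0)=\rho$, and put $Lv=v-\ell(v)x_0/\rho$. For small $\delta>0$, the norm

$$q_0(x)=p(x)+\delta\|Lx\|$$

is as close to $p$ as we wish. Choose $a>0$ with $a\|\ell\|<\varepsilon/2$ and $3a/\rho<\varepsilon$, and let $\varphi_0(t)=at+\frac a2|t-\rho|$.

We have $q_0(x_0+v)\ge\rho+\ell(v)+\delta\|Lv\|$, and the slopes of $\varphi_0$ are at least $a/2$. Hence, for some $c\in(0,\varepsilon/2)$ and all $v\in X$,

$$\varphi_0(q_0(x_0+v))-\varphi_0(q_0(x_0))\ge a\ell(v)+\frac a2\big(|\ell(v)|+\delta\|Lv\|\big)\ge a\ell(v)+4c\|v\|.\tag{5.2}$$

Choose a closed ball $U$ with centre $x_0$ and radius $r\in(0,\varepsilon)$ such that $\inf_Uq_0>\rho/2$, and $\|T_0(x)-T_0(x_0)\|\le c$ on $C\cap U$. Let

$$\varphi(t)=at+\frac a2\sqrt{(t-\rho)^2+\eta^2}.$$

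For a small $\eta>0$ and all $q$ in a neighbourhood of $q_0$, we have

$$q>\rho/2\quad\text{and}\quad|\varphi\circ q-\varphi_0\circ q_0|\le cr/2\qquad\text{on }U.\tag{5.3}$$

Let such a norm $q$ be admissible, with duality map $J_q$. On $U$, the convex function $\varphi\circ q$ has the derivative $\alpha(x)J_q(x)$, where

$$\alpha(x)=\varphi'(q(x))/q(x)\in(0,\varepsilon).$$

The function $\alpha(\cdot)$ is continuous and bounded away from zero on $U$. The operator $T_0+\alpha(\cdot)J_q$ is continuous and bounded on $C\cap U$. It is also B-pseudomonotone there, because by (2.1) and (2.2) every sequence satisfying the conditions of Definition 1 converges strongly.

Let $\|f-f_0-a\ell\|<c$, so that $\|f-f_0\|<\varepsilon$. By (F1), the variational inequality for this operator on $C\cap U$, with datum $f$, has a solution $x$. If $v=x-x_0$ had norm $r$, then testing with $x_0$ and using convexity and (5.1)–(5.3) would give

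$$0\ge\langle T_0(x)+\alpha(x)J_q(x)-f,v\rangle\ge-2cr-a\ell(v)+\varphi(q(x))-\varphi(q(x_0))\ge cr,$$

which is impossible. Hence $x$ is interior to $U$, and so it solves the inequality on the whole of $C$. This means that $x\in S_{\alpha(x)}(f)$ for the norm $q$, and $P(x_0,f_0,\varepsilon)$ holds. □

In particular, the operator of Theorem 1 has a reachable solution for typical data after a suitable, arbitrarily small change of the norm. For smooth operators on a Hilbert space no change is needed.

**Theorem 3.** Let $X$ be a separable Hilbert space, identified with its dual, so that $J=\mathrm{Id}$. Let $T:X\to X$ be continuously Fréchet differentiable and B-pseudomonotone on $X$, and let $C$ be nonempty, closed and convex. Then, for a residual set of data $f$, every point of $S_0(f)$ is reachable.

*Proof:* We verify $P(x_0,f_0,\varepsilon)$. Choose $\beta>0$ with $3\beta(1+\|x_0\|)<\varepsilon$, and let $A=T'(x_0)$.

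We first derive a local inequality of Gårding type; see [8] for a recent account of such inequalities. If $\{e_m\}$ is a weakly null sequence of unit vectors, then (2.1) gives $\liminf_m\langle T(x_0+re_m)-T(x_0),e_m\rangle\ge0$ for every $r>0$. Dividing by $r$ and letting $r\to0$, we get $\liminf_m\langle Ae_m,e_m\rangle\ge0$.

Let $P_n$ be the orthogonal projection onto the first $n$ vectors of an orthonormal basis. For some $n$, the operator $Q=nP_n$ satisfies

$$\langle(A+Q)v,v\rangle\ge-\beta\|v\|^2\quad\text{for all }v\in X.$$

Otherwise there would be unit vectors $e_n$ with $\langle Ae_n,e_n\rangle<-\beta$ and $\|P_ne_n\|^2\le\|A\|/n$. They would be weakly null, contrary to what we have just shown.

Consequently, $M=T+Q+3\beta\,\mathrm{Id}$ is Lipschitz and strongly monotone, with modulus $\beta$, on a closed ball $U$ with centre $x_0$ and radius less than $\varepsilon$. For $g\in X$, let $R(g)$ be the unique solution of the variational inequality for $M$ on $C\cap U$ with datum $g$. The map $R$ is monotone and Lipschitz, and $R(g_0)=x_0$ for $g_0=f_0+Qx_0+3\beta x_0$. Whenever $R(g)$ is interior to $U$,

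$$R(g)\in S_{3\beta+\lambda}\big(g+\lambda R(g)-QR(g)\big)\qquad\text{for all }\lambda\ge0.\tag{5.4}$$

By (F5), choose a point $g_1$ at which $R$ has a Gâteaux derivative $R'$. Take it so close to $g_0$ that $x_1=R(g_1)$ is interior to $U$ and $\|g_1-Qx_1-f_0\|<\varepsilon$. The bounded linear operator $R'$ is monotone. Hence $R'_\lambda=R'(\mathrm{Id}+\lambda R')^{-1}$ depends analytically on $\lambda>0$, and $\|R'_\lambda\|\le2/\lambda$.

On the finite dimensional space $Y=Q(X)$, the determinant of $L_\lambda=(\mathrm{Id}-QR'_\lambda)|_Y$ is analytic in $\lambda$ and tends to $1$ as $\lambda\to\infty$. Its zeros in $(0,\infty)$ are therefore isolated. Fix a small $\lambda>0$ such that $L_\lambda$ is invertible, $3\beta+\lambda<\varepsilon$, and the point $f_1=g_1+\lambda x_1-Qx_1$ satisfies $\|f_1-f_0\|<\varepsilon$.

The map $\mathrm{Id}+\lambda R$ is bijective, with a Lipschitz inverse. Put $\widetilde R=R\circ(\mathrm{Id}+\lambda R)^{-1}$ and $z_1=g_1+\lambda x_1$. For $v\in X$ and $w=(\mathrm{Id}+\lambda R')^{-1}v$, we have

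$$(\mathrm{Id}+\lambda R)(g_1+tw)=z_1+tv+o(t).$$

Hence $\widetilde R(z_1+tv)=x_1+tR'_\lambda v+o(t)$. Since $\widetilde R$ is Lipschitz, this expansion is uniform on the unit sphere of $Y$. The maps

$$\Psi_\zeta(e)=e-Q\big(\widetilde R(z_1+\zeta+e)-x_1\big),\qquad e\in Y,\ \zeta\in X,$$

therefore satisfy $\Psi_\zeta(e)=L_\lambda e+o(\|e\|)+O(\|\zeta\|)$.

Fix a sufficiently small closed ball about $0$ in $Y$. For all sufficiently small $\zeta$, the map $e\mapsto e-L_\lambda^{-1}\Psi_\zeta(e)$ sends this ball into itself, so $\Psi_\zeta$ has a zero $e$ in it by Brouwer's theorem. For $z=z_1+\zeta+e$, the point $\widetilde R(z)$ is interior to $U$, and $z-Q\widetilde R(z)=f_1+\zeta$. By (5.4), $\widetilde R(z)\in S_{3\beta+\lambda}(f_1+\zeta)$. This proves $P(x_0,f_0,\varepsilon)$, and Lemma 4 applies. □

**Remark 3.** If $T$ has weakly compact convex values, a nonempty set $S_0(f)$ contains a point of least norm ([3], Proposition 2 and the comment following it). In the situations of Theorems 2 and 3, that point is reachable for typical $f$, without condition (5.1) of [3]. However, every other solution is reachable too, so the regularization does not single out the solutions of least norm.

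## 6 The Navier-Stokes operator and a Volterra operator

Let $Nu=Au+B(u,u)$ be a Navier-Stokes operator in the sense of [3], Section 6, on a separable space. It is smooth and B-pseudomonotone. The form $\langle Au,v\rangle$ is an equivalent inner product whose duality map is $A$, so regularization amounts to multiplying the viscosity by $1+\alpha$. By Theorem 3, for every nonempty closed convex constraint set and for typical forces, each solution is the strong limit of a sequence of solutions with larger viscosities.

The exceptional data in Theorem 3 do occur, even for linear operators. The example rests on the familiar oscillation of singularly perturbed Volterra equations (see [9] for background). Let $X=L^2(0,1)$, let $C$ be the closed ball of radius $3$ about the origin, and put

$$(Tx)(t)=\int_0^t(t-r)x(r)\,dr,\qquad f(t)=\frac{t^2}2.$$

The operator $T$ is linear and compact, hence B-pseudomonotone, and it has no eigenvalues. Every $x\in S_\alpha(f)$ satisfies $Tx+\mu x=f$ for some $\mu\ge\alpha$, with $\mu=\alpha$ if $\|x\|<3$. The only solution of this equation is $x=1$ when $\mu=0$, and $x(t)=1-\cos(t/\sqrt\mu)$ when $\mu>0$. These functions have norm at most $2$, so

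$$S_0(f)=\{1\},\qquad S_\alpha(f)=\{1-\cos(\cdot/\sqrt\alpha)\}\quad(\alpha>0).$$

The distance between the two tends to $1/\sqrt2$ as $\alpha\to0$, so the solution is not reachable. By Theorem 3, such data form a meagre set for this operator, whereas for the operator of Theorem 1 they form a residual set. We do not know whether Theorem 3 remains true for locally Lipschitz operators.

## References

[1] Alber, Y., Butnariu, D., Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets, Set-Valued Anal. 13, 265–290 (2005)

[2] Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence (2000)

[3] Bianchi, M., Kassay, G., Pini, R.: Regularization of Brézis pseudomonotone variational inequalities, Set-Valued Var. Anal. 29, 175–190 (2021)

[4] Brézis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18, 115–175 (1968)

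[5] Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A. 56, 1080–1086 (1966)

[6] Fabian, M., Zajíček, L., Zizler, V.: On residuality of the set of rotund norms on a Banach space, Math. Ann. 258, 349–351 (1982)

[7] Fort, M.K.: Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2, 100–102 (1951)

[8] Kasyanov, P.O.: Compact moduli of continuity and semibounded variation of nonlinear operators, arXiv:2612.25675 (2026)

[9] Lamm, P.K.: A survey of regularization methods for first-kind Volterra equations, in: Surveys on Solution Methods for Inverse Problems, Springer, Vienna, 53–82 (2000)

[10] Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I, Springer, Berlin (1977)

[11] Liskovets, O.A.: Regularization of variational inequalities with pseudomonotone operators on approximately defined domains, Differ. Equ. 25, 1395–1401 (1989)

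[12] Michael, E.: Continuous selections I, Ann. of Math. 63, 361–382 (1956)

[13] Sawyer, E.: Families of plane curves having translates in a set of measure zero, Mathematika 34, 69–76 (1987)
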